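# Sharp Conditions for Bounded Iterates in a Nonmonotone Line Search Method for Convex Stochastic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wardi's stochastic line search method and its nonmonotone version due to Krejić and Lončar converge with zero upper density for every Armijo parameter $\alpha\in(0,1)$ and all sample sizes $n(i)\to\infty$, provided that the iterates are bounded. We determine when this proviso can be removed for convex problems. The sample functions are assumed to be convex, with values and first two derivatives locally bounded uniformly in the sample, and the solution set is nonempty and bounded. The iterates approach the solution set almost surely on all such problems if and only if $\alpha\ge1/2$ and $\sum_i e^{-cn(i)}<\infty$ for every $c>0$. In particular, for $\alpha<1/2$ and any predetermined sample sizes, however fast they grow, there is a smooth strongly convex problem in one variable on which the iterates tend to infinity with probability arbitrarily close to one. We also consider sample gradients with a global Lipschitz constant that has a finite moment of order $s$. For $n(i)=\lceil(i+1)^\gamma\rceil$, the condition $\gamma(s-1)\ge1$ is then sufficient for every $\alpha$, and it is necessary if $\alpha$ is less than half of the backtracking factor.

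*2020 Mathematics Subject Classification.* Primary 90C15; Secondary 90C25, 90C30

*Keywords.* nonmonotone line search, sample average approximation, zero upper density convergence, bounded iterates

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^p} f(x),\qquad f(x)=E(g(x,\omega)), \tag{1}$$

in the situation where $f$ is accessible only through sampling. At iteration $i$ one draws $n(i)$ points and works with the function

$$G_i(x)=\frac1{n(i)}\sum_{j=1}^{n(i)}g(x,\omega_{i,j}). \tag{2}$$

The sample sizes can be fixed in advance, as in [10, 14], or adapted during the run, as in [9]. A general analysis of descent methods based on increasingly accurate approximations is given in [12]. We deal with sample sizes fixed in advance.

Wardi [14] proposed taking one Armijo step for $G_i$ at each iteration. Krejić and Lončar [10] replaced the Armijo rule by the nonmonotone rule of Li and Fukushima [11] and allowed inexact directions. In both papers the gradients of $f$ tend to zero outside a set of iterations of zero upper density. No rate of growth is imposed on $n(i)$, and the sufficient decrease parameter $\alpha\in(0,1)$ is arbitrary. The experiments in [10] use $\alpha=10^{-4}$ and the backtracking factor $\beta=1/2$. However, the conclusion applies only to those runs that happen to be bounded.

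One might expect this restriction to be harmless for convex problems. The deterministic Armijo method converges for every $\alpha$ on a smooth convex function that has a minimizer [5], and (2) can be made as accurate as one wishes. Stochastic gradient steps of prescribed size can be unstable on rapidly growing convex functions [1], but a line search is meant to prevent exactly that. Known results for the stochastic Armijo rule on convex problems, such as [6, 13, 15], assume $\alpha\ge1/2$ together with Lipschitz continuous sample gradients, and they work with samples of fixed size. Growing samples and random Lipschitz constants are treated in [8] for an extragradient method with a different line search. Unbounded sequences for a Polyak-type step size are obtained in [3] by selecting the batches. To our knowledge, it has not been determined which parameters keep the method of [10, 14] bounded.

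Our main result, Theorem 3.1, answers this question for convex sample functions and a nonempty bounded solution set, under the regularity assumptions of [10]. Boundedness is guaranteed exactly when $\alpha\ge1/2$ and

$$\sum_{i=0}^\infty e^{-cn(i)}<\infty\quad\text{for every }c>0. \tag{3}$$

For nondecreasing sample sizes, (3) means that $n(i)/\log i\to\infty$. When both conditions hold, no exceptional set of iterations is needed, and the nonmonotonicity terms and direction errors only have to tend to zero. This half of the theorem combines two known tools, namely the distance estimate used in [13] and the consistency of sample averages under (3), see [7].

The main work lies in the other half. If $\alpha<1/2$, then for *every* sequence $n(i)\to\infty$ we construct a problem in one variable on which the iterates tend to infinity with high probability. Its sample functions are smooth and strongly convex, and they all have the same minimizer.

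These sample functions grow very fast. In Section 5 we therefore add the assumption that the sample gradients have a global Lipschitz constant with a finite moment of order $s$, and we take $n(i)=\lceil(i+1)^\gamma\rceil$. For $\alpha<\beta/2$, a range that contains the values used in [10], convergence is guaranteed if and only if $\gamma(s-1)\ge1$. For $\beta/2\le\alpha<1/2$ we prove only the sufficiency of this last condition.

## 2. Preliminaries

The method of [10] is the following.

**Algorithm 2.1.** *Input:* $x_0\in\mathbb R^p$, $\{n(i)\}$, $\{\epsilon_i\}$, $\alpha,\beta\in(0,1)$. For $i=0,1,\ldots$ perform these steps.

*Step 1.* Draw $n(i)$ independent sample points and form $G_i$.

*Step 2.* Choose a direction $h_i=\nabla G_i(x_i)+e_i$.

*Step 3.* Let $t_i$ be the largest $t\in\{1,\beta,\beta^2,\ldots\}$ such that

$$G_i(x_i-th_i)-G_i(x_i)\le-\alpha t\|h_i\|^2+\epsilon_i, \tag{4}$$

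and put $x_{i+1}=x_i-t_ih_i$.

The sample in Step 1 is independent of the $\sigma$-algebra $\mathcal F_i$ generated by the preceding iterations. We say that the directions are *exact* if $e_i=0$ for all $i$. The numbers $\epsilon_i$ are positive. With exact directions we also allow $\epsilon_i=0$, which gives the monotone method of [14]. Throughout the paper we assume that

$$n(i)\to\infty,\qquad \epsilon_i\to0,\qquad e_i\to0\ \text{ almost surely (a.s.)}, \tag{5}$$

and we write $\bar\epsilon=\sup_i\epsilon_i$. The first two assumptions below are those of [10].

**Assumption A1.** *The function $g$ is measurable in $\omega$, and $g(\cdot,\omega)\in C^2(\mathbb R^p)$ for every $\omega$.*

**Assumption A2.** *On each compact subset of $\mathbb R^p$, the functions $g(\cdot,\omega)$, their gradients and their Hessians are bounded uniformly in $\omega$.*

**Assumption A3.** *Each $g(\cdot,\omega)$ is convex, and the set $X^*$ of minimizers of $f$ is nonempty and bounded.*

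A set $J$ of integers has zero upper density if $|J\cap[1,i]|/i\to0$. Theorem 3.2 of [10] assumes A1–A2, $\sum\epsilon_i<\infty$ and $\|e_i\|/\epsilon_i\to0$. It states that a.s., if $\{x_i\}$ is bounded, then $\nabla f(x_i)\to0$ outside such a set $J$. We do not use this theorem in the proofs.

We need two elementary estimates. If $\|\nabla^2G_i\|\le K$ on the segment from $x_i$ to $x_i-h_i$, and $\|e_i\|\le(1-\alpha)\|h_i\|/2$, then Taylor's formula gives (4) for all $t\le\min\{1,(1-\alpha)/K\}$. Hence

$$t_i\ge\min\{1,\ \beta(1-\alpha)/K\}. \tag{6}$$

Under A3 the level sets of $f$ are compact. Fix $z\in X^*$, put $f^*=f(z)$, and take $R$ such that $f\ge f^*+2$ on the sphere $\|x-z\|=R$. Every convex function $\Phi$ with $\Phi\ge\Phi(z)+1$ on this sphere satisfies

$$\Phi(x)-\Phi(z)\ge\|x-z\|/R\quad\text{whenever }\|x-z\|\ge R. \tag{7}$$

**Lemma 2.2.** *Assume A1–A3 and (3). The following statements hold a.s.*

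(a) *$G_i\to f$ and $\nabla G_i\to\nabla f$ uniformly on compact sets. In particular, $G_i$ satisfies (7) for all large $i$.*

(b) *If $\{x_i\}$ has a bounded subsequence, then $\operatorname{dist}(x_i,X^*)\to0$.*

*Proof.* Hoeffding's inequality, (3) and the Borel–Cantelli lemma give a.s. convergence on a countable dense set. By A2, the functions and their gradients have a common Lipschitz constant on each ball. This proves (a).

For (b), take a level set $\Gamma=\{f\le f^*+v\}$, with $v\ge2$, that contains infinitely many iterates, and let $r\in(0,1)$. If $x_i\in\Gamma$ and $i$ is large, the segment from $x_i$ to $x_i-h_i$ lies in a fixed ball. By (a) and (4),

$$f(x_{i+1})\le f(x_i)-\alpha t_i\|h_i\|^2+o(1).$$

On $\Gamma\cap\{f\ge f^*+r\}$ the norm of $\nabla f$ is bounded away from zero. For iterates in this set with large $i$, the same is true of $\|h_i\|$, and by (6) of $t_i$. Thus, for large $i$ and $x_i\in\Gamma$, the value of $f$ drops by a fixed amount if $f(x_i)\ge f^*+r$, while $f(x_{i+1})\le f^*+2r$ otherwise. The iterates therefore eventually stay in $\Gamma$, and $\limsup f(x_i)\le f^*+2r$. Letting $r\to0$ proves (b). □

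## 3. The Convergence Criterion

**Theorem 3.1.** *Fix $\alpha$, $\beta$, $\{n(i)\}$ and $\{\epsilon_i\}$ as in Section 2. The following statements are equivalent.*

(i) *$\alpha\ge1/2$ and (3) holds.*

(ii) *For every problem satisfying A1–A3, every $x_0$ and all directions satisfying (5), $\operatorname{dist}(x_i,X^*)\to0$ a.s.*

(iii) *For every problem satisfying A1–A3 with $p=1$ and $f$ strongly convex, and every $x_0$, the method with exact directions has $\liminf|f'(x_i)|=0$ a.s.*

*If (i) fails, then for every $\delta\in(0,1)$ there are a problem as in (iii), with $C^\infty$ sample functions, and a point $x_0$ such that exact directions give $P(|x_i|\to\infty)\ge1-\delta$.*

Consequently, (i) is also the exact condition for a.s. boundedness on all problems satisfying A1–A3. It is likewise the exact condition for the zero upper density conclusion to hold on this class without the boundedness hypothesis.

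*Proof.* Clearly (ii) implies (iii). The last assertion is proved in Theorems 4.1 and 4.3 below, and it shows that (iii) implies (i).

Assume (i). Convexity of $G_i$ gives

$$\langle h_i,x_i-z\rangle\ge G_i(x_i)-G_i(z)-\|e_i\|\,\|x_i-z\|.$$

Since $\alpha\ge1/2$, rule (4) gives $t_i\|h_i\|^2\le2(G_i(x_i)-G_i(x_{i+1})+\epsilon_i)$. Expanding the square, we obtain

$$\|x_{i+1}-z\|^2\le\|x_i-z\|^2-2t_i\big[G_i(x_{i+1})-G_i(z)-\epsilon_i-\|e_i\|\,\|x_i-z\|\big]. \tag{8}$$

Suppose that $i$ is large and $\|x_{i+1}-z\|>\max\{R,\|x_i-z\|\}$. By Lemma 2.2(a), the bracket is at least $(1/R-\|e_i\|)\|x_{i+1}-z\|-\epsilon_i>0$, which contradicts (8). Hence $\{x_i\}$ is a.s. bounded, and Lemma 2.2(b) gives (ii). □

## 4. Divergence Results

In this section $p=1$ and the directions are exact. Suppose that $G=G_i$ has $G'(x)>0$ at $x=x_i$. We call the numbers $\beta^jG'(x)$, $j\ge0$, the *trial lengths*. A length $d>0$ is *admissible* if

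$$G(x)-G(x-d)\ge\alpha dG'(x)-\epsilon_i. \tag{9}$$

The method moves to the left by the largest admissible trial length. Every interval $(\beta v,v]$ with $0<v\le G'(x)$ contains a trial length. The case $G'(x)<0$ is symmetric.

We start with the simpler example.

**Theorem 4.1.** *Suppose that (3) fails, and let $\alpha,\beta,\delta\in(0,1)$. There is a problem satisfying A1–A3, with two $C^\infty$ sample functions and strongly convex $f$, such that $P(x_i\to+\infty)\ge1-\delta$ for $x_0=1$.*

*Proof.* Take $q\in(0,1)$ with $\sum q^{n(i)}=\infty$. Let the sample function be $-x$ with probability $q$ and $e^{\psi(x)}$ with probability $1-q$. Here $\psi$ is a smooth function with $\psi\ge0$ and $\psi''\ge1$, to be chosen below. Then $f''\ge1-q$, and A1–A3 hold.

If the whole sample consists of copies of $-x$, then $x_{i+1}=x_i+1$. By the second Borel–Cantelli lemma this happens infinitely often. Choose $0=T_0<T_1<\cdots$ so that, with probability at least $1-\delta$, it happens at least twice in every block $T_k\le i<T_{k+1}$. This choice does not involve $\psi$.

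For any other sample, $G_i(x)=we^{\psi(x)}-(1-w)x$ with $w\ge1/n(i)$. If the method moves to the left by $d$, then (9) gives

$$\alpha d\big(w\psi'(x)e^{\psi(x)}-(1-w)\big)\le we^{\psi(x)}-(1-w)d+\bar\epsilon .$$

It follows that $d\le(1+\bar\epsilon n(i))/(\alpha\psi'(x))$. Now choose $\psi$ with

$$\alpha\psi'(k)\ge\sum_{i<T_{k+1}}(1+\bar\epsilon n(i)),\qquad k=0,1,\ldots$$

If $x_{T_k}\ge k+1$, the moves to the left in block $k$ add up to at most one, and the iterates remain in $[k,\infty)$. On the event above we then have $x_{T_{k+1}}\ge k+2$. Induction completes the proof. □

The second example uses the following properties of the line search.

**Lemma 4.2.** *Let $G$ be convex and differentiable at $x$, with $G'(x)>0$.*

(a) *If $G\ge0$, every admissible length is at most $(G(x)+\bar\epsilon)/(\alpha G'(x))$.*

(b) *If $G$ is nondecreasing on $[x-2u,x]$ and $G'\ge2\alpha G'(x)$ on $(x-u,x)$, every length $d\le2u$ is admissible.*

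(c) *Let $\tilde G\ge G$, with equality near $x$ and at the point that the line search produces for $G$. Then the line search for $\tilde G$ produces the same point.*

*Proof.* Part (a) follows from (9). In (b), the decrease is at least $2\alpha G'(x)\min\{d,u\}\ge\alpha dG'(x)$. In (c), the trial lengths are unchanged, the rejected ones remain rejected, and the accepted one remains admissible. □

From now on, $\rho$ is a fixed convex $C^\infty$ function with $\rho(u)=0$ for $u\le-1$ and $\rho(u)=u$ for $u\ge1$. It satisfies $0\le\rho'\le1$ and $\rho(u)\ge u_+:=\max\{u,0\}$.

**Theorem 4.3.** *Let $\alpha<1/2$ and $\beta,\delta\in(0,1)$, and let $n(i)\to\infty$ be arbitrary. There are a problem satisfying A1–A3 and a point $x_0$ such that $P(|x_i|\to\infty)\ge1-\delta$. Every sample function of this problem is $C^\infty$, has second derivative at least one, and equals $x^2/2$ on $[-1,1]$.*

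The idea is as follows. If a function is steep on one side of its minimizer and comparatively flat on the other, (9) admits a step of almost $1/\alpha$ times the distance to the minimizer. For $\alpha<1/2$ such a step increases the distance. We repeat it with ever rarer and steeper sample functions, placed on alternating sides.

The difficulty is that backtracking may shorten the step by a factor as small as $\beta$. The loss depends on the weight of the rare function in (2), which is unpredictable when the function first appears. We therefore slow the iterates down by exponential terms until this weight has settled, and then release them at a suitably placed kink.

*Proof.* **Step 1: constants.** Fix $\zeta$ and $\kappa\in(0,1)$ such that

$$2\alpha<\zeta<\min\{1,2\alpha/\beta\},\qquad e^{-\kappa}/(1+\kappa)\ge2\alpha .$$

Put $r_k=r_0+10k$ and $D_k=r_k+r_{k+1}+4$. Take $r_0$ so large that $(1-\zeta)r_0\ge4$, $\zeta r_0\ge2$ and, for all $k\ge0$,

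$$\alpha(D_k+1)<\zeta r_k-1,\qquad \zeta r_k+1<\alpha(D_k-1)/\beta. \tag{10}$$

Let $x_0=r_0+2$, $\delta_k=2^{-k}\delta/6$ and $U_{-1}=0$. For $k=0,1,\ldots$ choose, in this order:

- $\pi_k\in(0,\delta_k]$ such that $\pi_k\sum_{i<U_{k-1}}n(i)\le\delta_k$;
- an integer $T_k\ge1$ such that $4D_k^2/(\pi_kn(i))\le\delta_k$ for all $i\ge T_k$;
- $\lambda_k=2T_k/\alpha$, $w_k=\kappa/\lambda_k$ and $m_k=\lceil6/(\beta w_k)\rceil$;
- an integer $N_k$ with $6(1-\beta/2)^{N_k}\le\delta_k$, and $U_k=U_{k-1}+m_k+N_k+1$.

Let $\Omega=\{*,0,1,2,\ldots\}$, where $k$ has probability $\pi_k$ and $*$ has the remaining probability $\pi_*$. Let $\mathcal A$ be the event that, for every $k$, the value $k$ is not drawn at any iteration $i<U_{k-1}$. Then $P(\mathcal A)\ge1-\sum\delta_k$.

Denote by $W_{i,k}$ the relative frequency of $k$ in the $i$th sample, divided by $\pi_k$. Then $0\le W_{i,k}\le1/\pi_k$, and Chebyshev's inequality gives

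$$P\big(|W_{i,k}-1|>1/(2D_k)\big)\le\delta_k,\qquad i\ge T_k. \tag{11}$$

**Step 2: the form of the problem.** We put $\varphi_*=0$ and

$$g(x,\omega)=\frac{x^2}2+\sum_{k\ge0}B_k(x)+\frac{\varphi_\omega(x)}{\pi_\omega},$$

where

$$B_k(x)=A_k\,\rho\big(e^{\lambda_k(|x|-r_k+3)}-2\big),$$

$$\varphi_k((-1)^kx)=S_k\,\rho\big(x-(1-\zeta)r_k\big)+M_k\eta_k\,\rho\Big(\frac{e^{\lambda_kx}-e^{\lambda_kc_k}}{\eta_k}\Big). \tag{12}$$

The constants $A_k,S_k,M_k>0$, $c_k\in[r_k,r_k+1]$ and $\eta_k\in(0,1]$ remain to be chosen.

All these functions are smooth, convex and nonnegative. The function $B_k$ vanishes for $|x|\le r_k-3$, and $\varphi_k$ vanishes for $(-1)^kx\le(1-\zeta)r_k-1$. Only finitely many of them are nonzero on any compact set. Hence A1–A3 and the stated properties of $g$ hold for any choice of the constants. Moreover,

$$G_i(x)=\frac{x^2}2+\sum_kB_k(x)+\sum_kW_{i,k}\varphi_k(x).$$

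By *problem $k$* we mean the problem in which only $B_0,\ldots,B_{k+1}$ and $\varphi_0,\ldots,\varphi_k$ are kept besides $x^2/2$. All problems use the same samples. Let $\mathcal E_k$ be the event that, in the run for problem $k$, there are times $0=\sigma_0<\cdots<\sigma_{k+1}\le U_k$ with

$$(-1)^jx_i\in[r_j-1,r_j+6]\quad\text{for }\sigma_j\le i<\sigma_{j+1},\ 0\le j\le k,$$

$$(-1)^{k+1}x_{\sigma_{k+1}}\in[r_{k+1}+2,r_{k+1}+6].$$

The event $\mathcal E_{-1}$ is certain. We shall choose the constants so that

$$P\big((\mathcal A\cap\mathcal E_{k-1})\setminus\mathcal E_k\big)\le2\delta_k. \tag{13}$$

We first choose $A_0$. At stage $k\ge0$ we choose $A_{k+1},S_k,M_k,c_k,\eta_k$, in this order. The function

$$Q_k(x)=\frac{x^2}2+\sum_{j<k}B_j(x)+\sum_{j\le k-2}\frac{\varphi_j(x)}{\pi_j}$$

is thus known before $A_k$ is chosen. We take $A_k$ so large that

$$Q_k+\bar\epsilon\le|B_k'|/\lambda_k,\qquad|Q_k'|\le\kappa|B_k'|\qquad\text{for }r_k-1\le|x|\le r_k+6. \tag{14}$$

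On this set, $|B_k'|$ is a constant multiple of $e^{\lambda_k|x|}$, and $B_k\le|B_k'|/\lambda_k$.

In Steps 3–5 we work with problem $k$ and omit the index $k$ from its constants. After a reflection if necessary, we may assume that $(-1)^k=1$. We write $W=W_{i,k}$.

**Step 3: the long step and the choice of $S$.** Suppose that $x\in[r-1,r+1]$, that the second term of (12) vanishes near $x$, and that $|W-1|\le1/(2D)$. Take $S=\beta^{-j}D$ with $j$ a large integer. As $j\to\infty$,

$$G_i'(x)=WS+O(1),\qquad G_i(x)=WS\,(x-(1-\zeta)r)+O(1),$$

and $G_i=O(1)$ on $[-r_{k+1}-6,0]$. These bounds are uniform in $x$, $i$, the sample, $M$, $c$ and $\eta$.

For large $j$, the trial length $d=\beta^jG_i'(x)=WD+o(1)$ lies in $[D-1,D+1]$. Therefore

$$x-d\in[-r_{k+1}-6,\,-r_{k+1}-2]. \tag{15}$$

Since $x-(1-\zeta)r\in[\zeta r-1,\zeta r+1]$, the first inequality in (10) shows that $d$ is admissible for large $j$. Any longer trial length is at least $(D-1)/\beta$. It is rejected for large $j$, by Lemma 4.2(a) and the second inequality in (10). We fix such a $j$. Under the stated conditions the next iterate then satisfies (15).

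**Step 4: the short steps and the choice of $M$.** Choose $M$ so large that

$$S\rho(x-(1-\zeta)r)\le Me^{\lambda x},\qquad S\le\kappa\lambda Me^{\lambda x}\qquad\text{on }[r,r+6]. \tag{16}$$

For the moment, replace the second term of (12) by $M(e^{\lambda x}-e^{\lambda c})_+$, and allow any $c\in[r,r+6)$.

On $(c,r+6]$ the functions $\varphi_{k-1}$ (if $k\ge1$) and $B_{k+1}$ vanish. The function $H(x)=B_k'(x)+W\lambda Me^{\lambda x}$ is a positive multiple of $e^{\lambda x}$ there. By (14) and (16), for every sample,

$$H\le G_i'\le(1+\kappa)H,\qquad G_i+\bar\epsilon\le2H/\lambda\qquad\text{on }(c,r+6].$$

In particular, $G_i'(y)\ge2\alpha G_i'(x)$ whenever $c<y\le x\le r+6$ and $x-y\le w$. Lemma 4.2 now gives two facts for every $x\in(c,r+6]$:

$$\text{the step from }x\text{ has length at most }2/(\alpha\lambda)=1/T, \tag{17}$$

$$\text{every length }d\le2\min\{w,x-c\}\text{ is admissible}. \tag{18}$$

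Also $G_i'(x)\ge x>1>w$. By (18), the step is longer than $\beta w$ as long as $x-c\ge w$.

**Step 5: passing the kink and the choice of $c$ and $\eta$.** Fix a sample sequence in $\mathcal A\cap\mathcal E_{k-1}$, and let $\sigma=\sigma_k$. The value $k$ is not drawn before time $\sigma$, and $B_{k+1}$ vanishes near $x_0,\ldots,x_\sigma$. By Lemma 4.2(c), the runs for problems $k-1$ and $k$ agree up to time $\sigma$. In particular, $x_\sigma\in[r+2,r+6]$ does not depend on $c$.

For $c\in[r,x_\sigma)$, let $\tau(c)$ be the first $i\ge\sigma$ with $x_i\le c$. Put

$$C_i=\{c\in[r,x_\sigma):\tau(c)>i\}.$$

Let $c\in C_i$ and $c<c'<x_i$. Up to an additive constant, replacing $c$ by $c'$ adds to each sample average a nonnegative function that vanishes on $[c',\infty)$. By Lemma 4.2(c), the iterates $x_\sigma,\ldots,x_i$ do not change. Thus $C_i$ is a countable disjoint union of nondegenerate intervals. On each interval these iterates are constant, and $x_i$ is its right endpoint.

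Let $i\ge\sigma+m$, and consider one of these intervals, with endpoints $a<y=x_i$. By the last observation of Step 4, $y-a\le w$. The trial lengths at $y$ do not depend on $c<y$, and one of them satisfies $\beta(y-a)<d\le y-a$. For $c\in(y-d,y-d/2]$ this length is admissible by (18), so $x_{i+1}\le y-d<c$. Hence at least the fraction $\beta/2$ of the interval lies outside $C_{i+1}$. In terms of Lebesgue measure,

$$|C_{\sigma+m+N}|\le6(1-\beta/2)^N\le\delta_k .$$

Furthermore, the equality $x_{\tau(c)}=c$ holds for only countably many $c$, because there are countably many intervals and trial lengths.

Call $c$ *good* for the sample sequence if $\tau(c)\le\sigma+m+N$ and $x_{\tau(c)}<c$. The runs up to time $U_k$ depend only on the numbers $W_{i,j}$ with $i<U_k$ and $j\le k$, which have finitely many possible values. Averaging over $c\in[r,r+1]$, we find a deterministic $c$ in this interval that is good on $\mathcal A\cap\mathcal E_{k-1}$, except on an event of probability at most $\delta_k$. We fix this $c$.

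In the good runs, the iterates $x_\sigma,\ldots,x_\tau$ take finitely many values, all different from $c$. The second term of (12) is at least $M(e^{\lambda x}-e^{\lambda c})_+$, with equality when $|e^{\lambda x}-e^{\lambda c}|\ge\eta$. Choose $\eta$ so small that equality holds near all these values. By Lemma 4.2(c), restoring the smooth term does not change the good runs up to time $\tau$.

In a good run, (17) gives $\tau\ge T$ and $x_\tau\in[r-1,c)$. Moreover, $\tau$ equals the first time $\tau^*$ at which the run for problem $k$ enters $[r-1,c]$. The event $\{\tau^*=i\}$ belongs to $\mathcal F_i$, so (11) yields

$$P\big(T\le\tau^*<\infty,\ |W_{\tau^*,k}-1|>1/(2D)\big)\le\delta_k. \tag{19}$$

In every good run outside this event, Step 3 applies at time $\tau$. Then $\mathcal E_k$ occurs, with $\sigma_{k+1}=\tau+1\le U_k$. This proves (13).

**Step 6: conclusion.** By (13), the event $\mathcal A\cap\bigcap_k\mathcal E_k$ has probability at least $1-3\sum\delta_k=1-\delta$. On this event no value larger than $k$ is drawn before time $\sigma_{k+1}$, and $\sum_{j\ge k+2}B_j$ vanishes near the iterates up to that time. By Lemma 4.2(c), the run for the full problem agrees with the run for problem $k$ up to time $\sigma_{k+1}$, for every $k$. Hence $|x_i|\ge r_k-1$ for all $i\ge\sigma_k$, and $|x_i|\to\infty$. □

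**Remark 4.4.** Keeping the old sample points does not remove the obstruction. Suppose that $G_i$ is formed from the first $n(i)$ terms of a single i.i.d. sequence. Independence between iterations was used only in (19). By the strong law of large numbers, we can instead choose $T_k$ so that, with probability at least $1-\delta_k$, we have $|W_{i,k}-1|\le1/(2D_k)$ for all $i\ge T_k$. Theorem 4.3 therefore remains valid. The strong law also gives Lemma 2.2 without (3). For such cumulative samples, condition (i) of Theorem 3.1 reduces to $\alpha\ge1/2$.

## 5. Problems with Lipschitz Continuous Gradients

We now restrict the growth of the sample functions. Let $s\ge1$ be given.

**Assumption A4.** *There is a random variable $L$ with $E(L^s)<\infty$ such that $\|\nabla^2g(x,\omega)\|\le L(\omega)$ for all $x$ and $\omega$.*

Throughout this section, $n(i)=\lceil(i+1)^\gamma\rceil$ with $\gamma>0$. Then (3) holds, so every $\gamma$ is sufficient when $\alpha\ge1/2$. The next two theorems show that for $\alpha<\beta/2$ the exact requirement is $\gamma(s-1)\ge1$. This relation between moments and sample sizes is of the kind familiar from the Baum–Katz theorem [2].

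**Theorem 5.1.** *Assume A1–A4, (5) and $\gamma(s-1)\ge1$. Then $\operatorname{dist}(x_i,X^*)\to0$ a.s., for all $\alpha,\beta\in(0,1)$ and every $x_0$.*

*Proof.* For every $\eta>0$,

$$\sum_in(i)P(L>\eta n(i))\le E\big((L/\eta)^{1+1/\gamma}\big)<\infty. \tag{20}$$

We use the following consequence of Bennett's inequality [4]. If $Y$ is a sum of independent variables with values in $[0,b]$ and $\operatorname{Var}Y\le v$, then $P(Y-EY\ge y)\le(ev/(by))^{y/b}$.

Apply it to $n$ copies of $L1_{\{L\le n\}}$, with $b=n$ and $y=mn$. The bound is $O(n^{-m(\min\{s,2\}-1)})$, which is summable along $n(i)$ for large $m$. Together with (20) for $\eta=1$, this gives a constant $\Lambda\ge2E(L)+1$ such that a.s. the sample mean of $L$ is at most $\Lambda$ for all large $i$.

Let $\eta\in(0,1)$ be small. Below, $C$ denotes constants that do not depend on $\eta$ or $i$. Call iteration $i$ *regular* if the following conditions hold:

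- all sampled values of $L$ are at most $\eta n(i)$, and their mean is at most $\Lambda$;
- $G_i$ satisfies (7);
- $\|e_i\|+\|\nabla G_i(z)\|+\epsilon_i\le\eta$.

Almost surely, all but finitely many iterations are regular. Define

$$g_i(x,\omega)=\big(g(x,\omega)-g(z,\omega)-\langle\nabla g(z,\omega),x-z\rangle\big)1_{\{L\le\eta n(i)\}}\ge0 .$$

Let $F_i$ be the expectation of $g_i$, let $\hat G_i$ be its average over the $i$th sample, and put $\Delta=\nabla\hat G_i-\nabla F_i$. Since $\|\nabla g_i\|^2\le2Lg_i$,

$$E\|\Delta(y)\|^2\le2\eta F_i(y)\quad\text{for every fixed }y. \tag{21}$$

The convex functions $F_i$ tend to $f-f^*$ uniformly on compact sets, so they satisfy (7) for large $i$. Put

$$V_i(y)=\|y-z\|^2+\frac2\alpha F_i(y).$$

Then $V_{i+1}\le(1+a_i)V_i$, where the numbers $a_i=\alpha^{-1}E\big(L1_{\{\eta n(i)<L\le\eta n(i+1)\}}\big)$ are summable.

Take a large $i$, condition on $\mathcal F_i$, and suppose that $x=x_i$ has $\|x-z\|\ge R$. Then $F_i(x)\ge\|x-z\|/R\ge1$. The points $y_\tau=x-\tau\nabla F_i(x)$, $0\le\tau\le1$, satisfy $F_i(y_\tau)\le(1+\Lambda^2)F_i(x)$. By (21), the variable

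$$N=\|\Delta(x)\|^2+\int_0^1\|\Delta(y_\tau)\|^2\,d\tau$$

has conditional expectation at most $C\eta F_i(x)$.

Suppose that the iteration is regular, and write $h=h_i$, $t=t_i$. Then $\|h-\nabla F_i(x)\|\le\|\Delta(x)\|+\eta$, and $\Delta$ is $2\Lambda$-Lipschitz. Hence

$$\|\Delta(x-\tau h)\|\le\|\Delta(y_\tau)\|+2\Lambda(\|\Delta(x)\|+\eta).$$

Using (4) and Young's inequality, we get

$$\begin{aligned}F_i(x_{i+1})-F_i(x)&=G_i(x_{i+1})-G_i(x)+\int_0^t\langle\nabla G_i(z)+\Delta(x-\tau h),h\rangle\,d\tau\\&\le-\frac\alpha2t\|h\|^2+C(N+\eta).\end{aligned}$$

By (7) and convexity, $\|\nabla G_i(x)\|\ge1/R$. For small $\eta$, (6) therefore gives $t\ge\underline t:=\beta(1-\alpha)/\Lambda$. Convexity of $\hat G_i$ now yields

$$\|x_{i+1}-z\|^2\le\|x-z\|^2-2\underline t\,\hat G_i(x)+2\eta\|x-z\|+t\|h\|^2 .$$

Let $\chi$ be the indicator of the event that the sample mean of $L1_{\{L\le\eta n(i)\}}$ is at most $\Lambda$. It equals one at a regular iteration, so the last two estimates give

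$$V_i(x_{i+1})1_{\{i\text{ regular}\}}\le V_i(x)-2\underline t\,\chi\hat G_i(x)+C(N+\eta F_i(x)). \tag{22}$$

This inequality also holds at an irregular iteration, because $2\underline t\,\chi\hat G_i(x)\le\underline t\Lambda\|x-z\|^2\le V_i(x)$.

One sample point contributes at most $\eta<1$ to the mean defining $\chi$. By Markov's inequality, the other points contribute at most $\Lambda-1$ with probability at least $1/2$. Hence $E(\chi\hat G_i(x)\mid\mathcal F_i)\ge F_i(x)/2$. We fix $\eta$ so small that the right side of (22) has conditional expectation at most $V_i(x)$.

It follows that, for every large $I$ and conditionally on $\mathcal F_I$, the sequence

$$V_i(x_i)\prod_{j=I}^{i-1}\frac{1_{\{j\text{ regular},\ \|x_j-z\|\ge R\}}}{1+a_j},\qquad i\ge I,$$

is a nonnegative supermartingale. It is therefore a.s. bounded. On the event $\|x_i\|\to\infty$, it would be unbounded for some $I$. This event thus has probability zero, and Lemma 2.2(b) applies. □

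**Theorem 5.2.** *Let $\alpha<\beta/2$ and $\gamma(s-1)<1$. There is a problem satisfying A1–A4, with $p=1$ and $C^\infty$ sample functions, that has the following property. For every $\delta\in(0,1)$ there is an $x_0$ such that exact directions give $P(|x_i|\to\infty)\ge1-\delta$.*

*Proof.* Since $\gamma/(1+\gamma)<1/s$, we can choose a large $a$ and then $b',b$ with

$$\frac{\gamma(a+2)}{1+\gamma}<b'<b<\frac as. \tag{23}$$

Let $\omega=(v,J,\xi)$ have independent components. The sign $v=\pm1$ is uniform, $P(J>j)=j^{-a}$ for $j\ge1$, and $\xi$ is uniform on $[1,2]$. Put

$$g(x,\omega)=\xi J^be^{2J}\rho(vxe^{-J}-2).$$

This function is convex and nonnegative, and it vanishes for $vx\le e^J$. Its derivative is bounded in absolute value by $\xi J^be^J$, and its second derivative by a constant times $J^b$. Thus A1–A4 hold.

We claim that there is a $u_0$ such that, if $|x_i|=e^u$ with $u\ge u_0$ and $n(i)\le u^{b'}$, then

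$$E\big(|x_{i+1}|^{-1/2}\mid\mathcal F_i\big)\le(1-\nu)|x_i|^{-1/2},\qquad\nu:=n(i)u^{-a-1}. \tag{24}$$

By symmetry, let $x=x_i>0$. Write $n=n(i)$ and $D=\log(u^b/n)$. Then $\nu\le1/u$ and $(b-b')\log u\le D\le b\log u$. Put

$$X=G_i'(x)/x\ge0,\qquad \Psi=|1-t_iX|^{-1/2}-1 .$$

We have to show that $E\Psi\le-\nu$. Note that $\Psi\le X$ whenever $X\le1/2$.

Call a sample point *relevant* if

$$u-(a+b+1)\log u\le J\le u+\log(1/\alpha).$$

Sample functions with larger $J$ vanish on $[-x/\alpha,x/\alpha]$. Those with smaller $J$ together contribute at most $2\nu x$ to $|G_i'|$, and at most $2\nu x|y|$ to $G_i(y)$. The number $N$ of relevant points is binomial with mean $O(\nu\log u)=o(1)$.

We first control the possibility of landing very close to zero. Conditionally on all the variables $v$ and $J$, with $N\ge1$, we have

$$E(\Psi\mid v,J)\le C\sqrt N. \tag{25}$$

To see this, note that $X$ is a linear function of the multipliers $\xi$, with nonnegative coefficients. Take the relevant point with the largest coefficient $q$, and condition on all other multipliers. Then $X=q\xi+q'$ with $q'\ge0$, and $X\le2Nq+2\nu$.

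We have $\Psi\le1/2$ unless $t_iX\in[1/2,3/2]$. As $\xi$ ranges over $[1,2]$, the value of $X$ changes by a factor of at most two. So only boundedly many $t\in\{1,\beta,\ldots\}$ can give $tX\in[1/2,3/2]$. For large $u$, each of them satisfies $tq\ge1/(8N)$, and therefore

$$\int_1^2|1-tq'-tq\xi|^{-1/2}\,d\xi\le C(tq)^{-1/2}\le C\sqrt{8N}.$$

Summing over these values of $t$ proves (25).

The event $N=0$ contributes at most $2\nu$ to $E\Psi$. By (25), the event $N\ge2$ contributes at most $CE(N(N-1))=O(\nu^2\log^2u)=O(\nu)$.

It remains to consider $N=1$. On this event, the value $J$ of the relevant point has sub-probability density $(1+o(1))a\nu$, uniformly on the relevant range. Fix $\theta>1$ with $\alpha(1+\theta)<\beta$, and a large constant $C_0$ depending only on $\alpha,\beta,\theta$. There are four cases.

1. If $v=-1$, then $X\le2\nu$. The contribution is $O(\nu)$.

2. If $v=1$ and $J\le u-D-2$, then $X\le2e^{J-u+D}+2\nu\le1/2$. Integration over $J$ gives a contribution $O(\nu)$.

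3. Suppose that $v=1$ and that either $u-D-2<J<u-D+C_0$ or $J>u-C_0$. This event has probability $O(\nu)$, and by (25) it contributes at most $O(\nu)$.

4. Suppose that $v=1$ and $u-D+C_0\le J\le u-C_0$. This event has probability at least $c\nu\log u$ for some $c>0$. The relevant point contributes the slope $Y=\xi J^be^J/n\ge e^{C_0}x/2$, and
$$Y\le G_i'(x)\le Y+2\nu x,\qquad G_i(x)\ge(1-2e^{-C_0})Yx .$$
Also $G_i(x-d)\le2\nu x^2/\alpha$ for $x\le d\le x/\alpha$. For large $C_0$ and $u$, every length in $((1+\theta)x,(1+\theta)x/\beta]$ is therefore admissible, and this interval contains a trial length. Hence $|x_{i+1}|\ge\theta x$ and $\Psi\le\theta^{-1/2}-1<0$.

Altogether, $E\Psi\le C\nu-c'\nu\log u$ with $c'>0$. This proves (24).

Next, take a large $m_0\ge u_0$ and define

$$m_{i+1}=m_i+n(i)(2m_i)^{-a-1}.$$

Then $m_{i+1}^{a+2}\ge m_i^{a+2}+2^{-a-1}n(i)$. Consequently $m_i\ge\max\{m_0,\,c\,i^{(1+\gamma)/(a+2)}\}$, with $c>0$ independent of $m_0$. By (23), for sufficiently large $m_0$ we have

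$$n(i)\le m_i^{b'}\ \text{ for all }i,\qquad\sum_{i\ge0}e^{-m_i/2}\le\delta/2 .$$

In particular, $m_{i+1}-m_i\le1$.

Let $x_0=e^{2m_0}$ and $Z_i=e^{m_i/2}|x_i|^{-1/2}$. As long as $Z_i<1$, we have $u=\log|x_i|>m_i$, so (24) applies. If $u\le2m_i$, then $\nu\ge m_{i+1}-m_i$, and hence $E(Z_{i+1}\mid\mathcal F_i)\le Z_i$. If $u>2m_i$, then $Z_i\le e^{-m_i/2}$, and

$$E(Z_{i+1}\mid\mathcal F_i)\le e^{1/2}Z_i\le Z_i+e^{-m_i/2}.$$

Stopping at the first $i$ with $Z_i\ge1$ gives

$$P(Z_i\ge1\text{ for some }i)\le Z_0+\sum_{i\ge0}e^{-m_i/2}\le\delta .$$

On the complementary event, $|x_i|>e^{m_i}$ for all $i$, and so $|x_i|\to\infty$. □
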